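# When Does Auxiliary Information Improve Nonparametric Prediction? Minimax Rates With and Without the Auxiliary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auxiliary variable $Z$ is often recorded in a training sample but unavailable when an outcome $Y$ has to be predicted from covariates $U$. Xie and Shao (2018) linked $Y$, $Z$ and $U$ by two dimension reduction conditions and used $Z$ to speed up the estimation of $E(Y|U)$. Since these conditions restrict $E(Y|U)$ even when $Z$ is never observed, the gain may come from the data or from the assumption. We separate the two. For every configuration of the dimension reduction subspaces and every Hölder smoothness, we determine up to logarithmic factors the minimax prediction risk both with and without the $Z$ data. This gives a necessary and sufficient condition for the $Z$ data to improve the exponent. The condition fails in the configurations of all the examples of Xie and Shao. When it holds, the risk can fall from nearly $n^{-1/2}$ to $n^{-1}$, and no larger improvement is possible. The optimal estimators do not need to know the subspaces.

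## 1 Introduction

To predict an outcome $Y$ from a $p$-dimensional covariate vector $U$, one estimates $\psi(u)=E(Y|U=u)$ from a training sample of size $n$. If $\psi$ is only known to have $m$ derivatives, the best mean squared error is $n^{-2m/(2m+p)}$ (Stone, 1982). Many training samples also contain an auxiliary vector $Z$, such as intermediate outcomes in a longitudinal study, that will be missing for future subjects. It is natural to ask how much these data are worth.

Chiaromonte et al. (2002) and Hung et al. (2014) brought $Z$ into sufficient dimension reduction. Xie and Shao (2018) used it in the estimation of $\psi$ itself, under the model
$$E(Y|Z,U)=E(Y|C_z^\top Z+C_u^\top U),\qquad C_z^\top Z\perp\!\!\!\perp U\mid C^\top U. \tag{1}$$
They proposed a two-step kernel estimator and gave a pointwise rate governed by the rank $d_1$ of $C$. Their bandwidth conditions require the inner regression to have more derivatives than arguments. They compared this rate with that of kernel smoothing on the central subspace of $Y$ given $U$. That competitor ignores both the $Z$ data and the restrictions that (1) places on $\psi$. To measure the value of the data, one must compare the best estimators with and without them in the same model.

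We make this comparison for integrated squared error. Section 2 attaches to (1) three integers $d$, $\kappa$ and $\lambda$, computed from the relative position of the column spaces of $C_z$, $C_u$ and $C$. Put
$$r(D)=\min\left\{\frac{2m}{2m+d},\ \frac12+\frac{(4m-d)_+}{2D}\right\},\qquad D_0=2\kappa+4m+d,\qquad D_Z=\min(D_0,\lambda), \tag{2}$$
where the second term of $r(D)$ is omitted if $D=0$. Up to logarithmic factors, the minimax risk is $n^{-r(D_0)}$ without the $Z$ data and $n^{-r(D_Z)}$ with them. The data therefore improve the exponent exactly when
$$\kappa(2m-d)>2md\qquad\text{and}\qquad \lambda<2\kappa+4m+d. \tag{3}$$

The reason is that $\psi$ is bilinear in two unknown functions, a regression function and a conditional density. Its Fourier coefficients are products of two operators, so their singular values are summable. This alone limits the curse of dimensionality. Without $Z$, each product is observed with noise of order $n^{-1/2}$. With $Z$, the two factors can be estimated separately, and the product of their errors is of order $n^{-1}$. This advantage is lost when the factors must be multiplied over more than about $n$ cells, and $\lambda$ is the dimension of those cells.

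The problem is also studied as learning with privileged information (Vapnik and Vashist, 2009). Pechyony and Vapnik (2010) obtained an acceleration from $n^{-1/2}$ to $n^{-1}$ for empirical risk minimization in a special construction. Karlsson et al. (2022) and Jung and Johansson (2022) proved variance reductions over least squares under linear and latent linear dynamics. Yamane et al. (2021) and Xia and Wainwright (2024) bounded the error of two-step procedures when pairs $(Y,U)$ are absent or scarce. These works do not give either minimax rate in (1).

Several of our tools are borrowed. Dimension-free rates from summable Fourier coefficients go back to Barron (1993). Fast rates for partial means and convolutions appear in Newey (1994) and Schick and Wefelmeyer (2013), among others. Our projection identity and the mixture form of our lower bound follow ideas from the estimation of quadratic and bilinear functionals (Birgé and Massart, 1995; Robins et al., 2017), where series corrections for an inverse Gram matrix are also used (Liu et al., 2017). We also use the mixed differences of Smolyak (1963) and singular value thresholding as analyzed by Koltchinskii et al. (2011).

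Section 2 describes the estimators and gives three examples. Section 3 states the assumptions and the main theorem. The proofs are in the Appendix.

## 2 Methodology

Let $(Y_i,Z_i,U_i)$, $i\le n$, be independent copies of $(Y,Z,U)$, with $|Y|\le1$ and $C_z\ne0$. Write $\mathcal S(\cdot)$ for column space. Let $\mathcal W=\mathcal S(C)$, and let $\mathcal X=\{C_u\xi:C_z\xi=0\}$ be the space of covariate directions that enter the inner regression without $Z$. Define
$$c=\dim(\mathcal X\cap\mathcal W),\qquad a=\dim\mathcal X-c,\qquad b=\dim\mathcal W-c,$$
$$k=\dim\{\mathcal S(C_u)+\mathcal W\}-\dim(\mathcal X+\mathcal W),\qquad l=\operatorname{rank}(C_z)-k .$$
The integers in (2) are
$$d=c+\max(a,b),\qquad \kappa=k+\min(l,a,b),\qquad \lambda=l+c .$$

**Lemma 1.** *Under (1), there are an invertible matrix $P$ and a linear map $Q$, with $PU=(S,X,W,T,U^\circ)$ and $Q(Z,U)=(Z_1,Z_2)$, such that $S,X,W,T,Z_1,Z_2$ have dimensions $k,a,b,c,k,l$, and*
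$$E(Y|Z,U)=g(Z_1+S,Z_2,X,T),\qquad (Z_1,Z_2)\perp\!\!\!\perp U\mid (W,T). \tag{4}$$

From now on $Z_1,Z_2$ denote these two blocks, and $f(z_1,z_2,w,t)$ is their conditional density. Let $I=[-1/2,1/2]$. In Section 3 we assume that $(Z_1,Z_2)\in I^{k+l}$, that $g$ and $f$ have Hölder norm of order $m$ at most $L$, and that $P$ maps the unit ball $\mathcal U$, where we predict, into $I^p$.

Let $\chi$ be a smooth function equal to one on $[-1,1]^k$ and zero outside $[-2,2]^k$. We regard $\chi g$ and $f$ as functions on the torus $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$ in their first argument. For $u\in\mathcal U$ we then have $\psi(u)=\Psi(\chi g,f)(Pu)$, where
$$\Psi(A,B)(s,x,w,t)=\int_{\mathbb T^k\times I^l}A(s+z_1,z_2,x,t)\,B(z_1,z_2,w,t)\,dz_1dz_2 .$$

Write a function of $(s,x,w,t)$ as $F=\sum_{\omega\in\mathbb Z^k}e^{\mathrm i\omega^\top s}F_\omega$, and view $F_\omega(t)$ as the integral operator with kernel $F_\omega(x,w,t)$ on $I^a\times I^b$. Up to a constant, $\Psi(A,B)_\omega(t)$ is the composition of two Hilbert–Schmidt operators: the $\omega$th Fourier coefficient of $A$ and the $(-\omega)$th of $B$. The Cauchy–Schwarz inequality and Parseval's identity give
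$$\sum_\omega\|\Psi(A,B)_\omega(t)\|_*\lesssim\|A\|_\infty\|B\|_\infty , \tag{5}$$
where $\|\cdot\|_*$ is the sum of the singular values. Here $\lesssim$ hides constants depending on $m$, $L$ and the dimensions. The symbol $\preceq$ also hides a power of $\log n$. Throughout, $n$ is large.

Both estimators end with a *selection step*. Given finitely many candidate functions, we truncate them to $[-1,1]$ and choose the one minimizing $\sum\{Y_i-\varphi(U_i)\}^2 1\{U_i\in\mathcal U\}$ over a reserved quarter of the sample.

**The estimator without $Z$.** Take a smallest $L_2(\mathcal U)$-net of radius $n^{-r(D_0)/2}$ of the functions $\psi$ allowed by Assumptions 1 and 2 below. The selection step applied to this net gives $\hat\psi_0$.

**The estimator with $Z$.** If $d\ge2m$ or $\lambda\ge D_0$, put $\hat\psi_Z=\hat\psi_0$. Otherwise we split $\psi$ into pieces. Some are estimated from the $Z$ data and the others by the selection step.

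The levels $G,H,J,R$ are powers of two, except in the lower bounds, and $J_n\asymp n^{1/(2m+d)}$ is a top level. Let $\Pi_J$ be the $L_2$ projection onto functions that are polynomials of degree less than $m$ in each coordinate on each dyadic cube of side $1/J$. A superscript shows the variables on which it acts, and $\phi_J$ is the vector of its orthonormal piecewise Legendre basis functions. Put $\Pi_{1/2}=0$ and $\nabla_J=\Pi^{x,w}_J-\Pi^{x,w}_{J/2}$.

Let $\mathcal V_J$ be the tensor de la Vallée Poussin mean of degree at most $2J$ on $\mathbb T^k$, and let $v_\omega\in[0,1]$ be the Fourier multipliers of $\mathcal V_{J_n}$. Let $K$ be a Lipschitz kernel on $\mathbb R^c$ of order at least $m$, with sufficiently small support, and put $K_H(t)=H^cK(Ht)$. The operators $\Pi_J$, $\mathcal V_J$ and convolution with $K_J$ are uniformly bounded in supremum norm, and have error $O(J^{-m})$ on Hölder balls of order $m$.

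Let $h(z_2,t)=\int_{I^k\times I^b}f\,dz_1dw$. With convolution acting on $t$, define
$$q^H=K_H*\mathcal V_{J_n}(\chi gh),\quad f^H=K_H*\mathcal V_{J_n}f,\quad h^H=K_H*h,\quad \Gamma_R^H=\int\phi_R\phi_R^\top h^H\,dz_2,$$
$$\psi_R^H=\Psi\Big(\phi_R^\top(\Gamma_R^H)^{-1}\!\int\phi_R\,q^H dz_2,\ f^H\Big),\qquad \Delta_R^H=\psi_R^H-\psi_{R/2}^H-\psi_R^{H/2}+\psi_{R/2}^{H/2},$$
where $\psi_R^H=0$ if $R$ or $H$ equals $1/2$. The pieces are the $\Delta_R^H$ with $1\le R,H\le J_n$. Put $n_0=\lfloor n/\log^2n\rfloor$. Call $(R,H)$ *coarse* if $R^lH^c\le n_0/\log^2n$, and *fine* otherwise.

*Step 1: estimate the factors.* Suppose for the moment that $P$ and $Q$ are given. From one quarter of the sample, obtain an estimate $\tilde f_U$ of the density of $U$, truncated below at $1/(2L)$. Define the weight
$$\varpi_t=K_H(t-T)\,|\det P|\,1\{PU\in\mathcal K\}/\tilde f_U(U),$$
where $\mathcal K=[-3,3]^k\times I^{a+b}\times[-1,1]^c\times I^{p-k-a-b-c}$. Let $j_n=\lceil 8L^2\log n\rceil$. Using $j_n+2$ further disjoint groups of size $n_0$, form the group averages
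$$\begin{aligned}
\hat{\mathbf q}_\omega&=\operatorname{ave}\{\varpi_t\,v_\omega e^{-\mathrm i\omega^\top(Z_1+S)}\chi(Z_1+S)\,Y\,\phi_{J_n}(X)\phi_R(Z_2)^\top\},\\
\hat{\mathbf f}_\omega&=\operatorname{ave}\{6^{-k}\varpi_t\,v_\omega e^{\mathrm i\omega^\top Z_1}\phi_R(Z_2)\phi_{J_n}(W)^\top\},\\
\hat\Gamma_j&=\operatorname{ave}\{6^{-k}\varpi_t\,\phi_R(Z_2)\phi_R(Z_2)^\top\},\qquad 1\le j\le j_n .
\end{aligned}$$
With $\hat{\mathbf B}_j=\mathrm{Id}-\hat\Gamma_j/(3L)$ and $[\mathbf B]=\mathbf B/\max(1,\|\mathbf B\|_{\rm op})$, put
$$\hat\Omega=\frac1{3L}\sum_{j=0}^{j_n}[\hat{\mathbf B}_1]\cdots[\hat{\mathbf B}_j],\qquad
\hat\psi_R^H=(2\pi)^{-k}\sum_\omega e^{\mathrm i\omega^\top s}\phi_{J_n}(x)^\top\hat{\mathbf q}_\omega\hat\Omega\,\hat{\mathbf f}_\omega\,\phi_{J_n}(w).$$
Let $\hat\Delta_R^H$ be the corresponding mixed difference.

*Step 2: threshold the coarse pieces.* For each coarse pair, each $J\le J_n$, and each $\omega$ and $t$, replace every singular value $\sigma$ of $(\nabla_J\hat\Delta_R^H)_\omega(t)$ by $(\sigma-\tau)_+$, where
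$$\tau=\{N_J(N_J+R^l)\}^{1/2}\,n_H^{-1}\log^6n,\qquad N_J=J^{a\vee b},\qquad n_H=n_0/H^c .$$
Let $\tilde\psi$ be the sum of the resulting functions over $J$ and all coarse pairs.

*Step 3: select the fine pieces and the coordinates.* For each fine pair, take a smallest $L_2$-net of radius $\epsilon_{R,H}$ of the possible functions $\Delta_R^H$, where
$$\epsilon_{R,H}^2=R^{-m}(R\vee H)^{d/2-m}n^{-1/2}.$$
A candidate is $\tilde\psi$ plus one element of each net, evaluated at $Pu$. Pool the candidates over $(P,Q)$ in a net of mesh $n^{-A_0}$ of the set allowed by Assumption 1, where $A_0$ is a large constant. The selection step gives $\hat\psi_Z$.

The following examples illustrate the exponents (2).

**Example 1.** In Example 1 of Xie and Shao (2018), the inner indices are $(z_1+7u_4,u_3)$ and the outer index is $u_1-u_2$. Here $(k,l,a,b,c)=(1,0,1,1,0)$, and the same holds in their Example 3. The reduced form of their Example 2 gives $(0,1,1,1,0)$, and their setting (B) gives $(1,1,0,1,0)$. In every case $\kappa=d=1$, so (3) fails for all $m$. The one-dimensional exponent $2m/(2m+1)$ is optimal in these configurations, and it is attained without observing $Z$.

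**Example 2.** Let $E(Y|Z,U)=g(Z+S)$, where $Z$ has dimension $k$ and depends on $U$ through one index $W$ that is linearly independent of $S$. Take $m=2$. The exponent with $Z$ is $4/5$ for every $k$. Without $Z$ it is $(k+8)/(2k+9)$ for $k\ge2$, which decreases to $1/2$. If instead $Z$ is independent of $U$, the two exponents are $1$ and $(k+4m)/(2k+4m)$ for every $m>0$.

**Example 3.** In the first part of Example 2, take $k=10$ and let $g$ depend on $l$ further auxiliary variables that are not shifted by $U$. Without $Z$ the exponent is $18/29$ for every $l$. With $Z$ it is $4/5$ for $l\le11$, then $1/2+7/(2l)$ for $12\le l\le29$, and $18/29$ thereafter.

## 3 Asymptotic Properties

Fix $m>0$, $L\ge1$ and all dimensions, with $k+l\ge1$. The $C^m$ norm bounds the derivatives up to order $\lceil m\rceil-1$, and the Hölder constants of exponent $m-\lceil m\rceil+1$ of the highest ones. Let $\mathcal M$ be the set of distributions with $|Y|\le1$ that satisfy (4) and the following assumptions.

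**Assumption 1.** $\|P\|_{\rm op}\le1/2$ and $\|P^{-1}\|_{\rm op}\le L$. The map $Q$ is affine with coefficients bounded by $L$, and $\|Z\|\le L(1+\|U\|)$.

**Assumption 2.** $(Z_1,Z_2)\in I^{k+l}$. The functions $g$ and $f$ have $C^m$ norm at most $L$, where $z_2$ ranges over $I^l$ and the other arguments are unrestricted. Also $h\ge1/L$.

**Assumption 3.** The density of $U$ satisfies $f_U(u)\le L(1+\|u\|)^{-p-1}$, and $f_U(u)\ge1/L$ when $Pu\in[-4,4]^p$. It belongs to a given family over which some estimator $\tilde f_U$ satisfies $\|\tilde f_U-f_U\|_\infty\le Ln^{-m/(2m+d)}\log^Ln$ with probability at least $1-L/n$.

The last condition holds if $f_U$ is known, normal with parameters in a compact set, or in a Hölder ball of order at least $mp/d$ with $d\ge1$. It is used only for $\hat\psi_Z$.

Let $\mathcal R_n^Z$ be the infimum of
$$\sup_{\mathcal M}E\int_{\mathcal U}\{\hat\psi(u)-\psi(u)\}^2du$$
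over all estimators. Let $\mathcal R_n^0$ be the infimum over estimators that use only $(Y_i,U_i)$, $i\le n$.

**Theorem 1.** *(i) The estimators $\hat\psi_0$ and $\hat\psi_Z$, which do not use the true $P$ and $Q$, give*
$$\mathcal R_n^0\preceq n^{-r(D_0)},\qquad \mathcal R_n^Z\preceq n^{-r(D_Z)}.$$

*(ii) Fix any $P$, $Q$ and $f_U$ as in Assumptions 1 and 3, such that the block of $Q$ acting on $Z$ has rank $k+l$. If $L$ is sufficiently large, then*
$$\mathcal R_n^0\succeq n^{-r(D_0)},\qquad \mathcal R_n^Z\succeq n^{-r(D_Z)},$$
*even when the model is restricted to these known $P$, $Q$ and $f_U$.*

**Corollary 1.** *(i) Observing $Z$ improves the minimax exponent if and only if (3) holds. In particular, it does not if $d\ge2m$ or $\operatorname{rank}(C_z)\le d$.*

*(ii) Without $Z$, the exponent is at least $\min\{1/2,\,2m/(2m+d)\}$, whatever $k$ and $l$ are.*

*(iii) If $l=0$, the exponent with $Z$ is $2m/(2m+d)$ for all $k$ and all $m>0$.*

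*(iv) The ratio $r(D_Z)/r(D_0)$ is less than $2$ and can be arbitrarily close to $2$.*

Part (iii) applies whenever $(C_u,C)$ has full column rank. It shows that the dimension of the auxiliary index can be irrelevant, as Xie and Shao (2018) argued, without requiring the smoothness to grow with that dimension. The effective dimension, however, is $d=\max(d_1,\dim\mathcal X)$ rather than $d_1$.

The theorem concerns exponents, so it does not exclude gains by constant or logarithmic factors when (3) fails. It treats integrated error and a common smoothness for $g$ and $f$. The selection steps search large nets, and we make no claim of computational efficiency.

## Appendix

### Proof of Lemma 1

Choose bases of $\mathcal X\cap\mathcal W$ and of complements of it in $\mathcal X$ and in $\mathcal W$. These define $T$, $X$ and $W$. Let $\mathcal N_0=\ker C_z$ and $\mathcal N_1=\{\xi:C_u\xi\in\mathcal X+\mathcal W\}$. Then $\mathcal N_0\subseteq\mathcal N_1$, the codimension of $\mathcal N_1$ is $k$, and $\dim\mathcal N_1-\dim\mathcal N_0=l$.

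For $\xi$ in a basis of a complement of $\mathcal N_1$, take $\xi^\top C_z^\top Z$ as a component of $Z_1$ and $\xi^\top C_u^\top U$ as the corresponding component of $S$. These vectors $C_u\xi$ are linearly independent modulo $\mathcal X+\mathcal W$, so $(S,X,W,T)$ can be completed to $PU$.

For $\xi$ in a basis of a complement of $\mathcal N_0$ in $\mathcal N_1$, write $C_u\xi=e+e'$ with $e\in\mathcal X$ and $e'\in\mathcal W$. Take $\xi^\top C_z^\top Z+e'^\top U$ as a component of $Z_2$. Then $C_z^\top Z+C_u^\top U$ and $(Z_1+S,Z_2,X,T)$ are linear functions of each other. Since $(Z_1,Z_2)$ is a function of $(C_z^\top Z,W,T)$, (4) follows. ∎

Lemmas 2–5 are used for the upper bounds, and Lemmas 6–7 for the lower bounds. In the upper bounds, $\|\cdot\|$ is the norm of $L_2(\mathbb T^k\times I^{a+b+c})$ and $\eta=n^{-m/(2m+d)}$, so that $J_n^{-m}\asymp\eta$ and $J_n^d/n\asymp\eta^2$. The *entropy* at $\epsilon$ is the logarithm of the size of a smallest $\epsilon$-net. All levels and all values of $1/\epsilon$ are at most a fixed power of $n$. An event has *overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$.

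**Lemma 2.** *Consider all $\Psi(A,B)$ with $A=\Pi_J^{x,t}A$, $B=\Pi_{J'}^{w,t}B$ and $\|A\|_\infty\|B\|_\infty\le\delta\lesssim1$, where $A$ and $B$ are trigonometric polynomials of degree $n^{O(1)}$ in the first argument. Put $N=(J\vee J')^c(J^a\vee J'^b)$ and $G=J\wedge J'$.*

*(i) The entropy at $\epsilon$ is $\lesssim N(\delta/\epsilon)^2\log n$. It is zero unless $\epsilon\lesssim\delta$.*

*(ii) If, in addition, one factor has trigonometric degree at most $2G$ and is fixed by $\Pi_G^{z_2}$, the entropy is also $\lesssim NM\log n$, where $M=G^k\min(G^l,J^a,J'^b)$.*

*Proof.* Since $\|\Psi(A,B)\|\lesssim\delta$, we may assume $\epsilon\lesssim\delta$. On each of the $(J\vee J')^c$ finest cubes in $t$, expand $A$ and $B$ in Legendre polynomials of $t$. This writes $\Psi(A,B)$ as $O(1)$ terms. Each is a fixed bounded polynomial in $t$ times some $\Psi(A',B')$, where $A',B'$ do not depend on $t$ and inherit the hypotheses. It suffices to cover each $\Psi(A',B')$ to accuracy a small multiple of $\epsilon$.

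Singular value decompositions at all frequencies give an orthogonal expansion
$$\Psi(A',B')=\sum_j\sigma_je^{\mathrm i\omega_j^\top s}\xi_j(x)\zeta_j(w),\qquad\sigma_1\ge\sigma_2\ge\cdots,$$
with unit vectors $\xi_j,\zeta_j$ in spaces of dimension $O(J^a)$ and $O(J'^b)$. By (5), $\sum\sigma_j\lesssim\delta$, so $\sum_{j>j_0}\sigma_j^2\lesssim\delta^2/j_0$. Hence $O(\delta^2/\epsilon^2)$ terms suffice. Each is specified to accuracy $n^{-O(1)}$ by $O\{(J^a\vee J'^b)\log n\}$ bits. This proves (i).

In (ii) there are $O(G^k)$ frequencies, each of rank $O\{\min(G^l,J^a,J'^b)\}$. So the expansion has only $O(M)$ terms. ∎

**Lemma 3.** *Let $\alpha=\max\{d/(2m),\,(\kappa+d)/(\kappa+4m)\}$. The functions $\psi$ allowed by Assumptions 1 and 2 have $L_2(\mathcal U)$ entropy $\preceq\epsilon^{-2\alpha}$ at $\epsilon\le1$.*

*Proof.* Take successive differences of $\mathcal V_J\Pi_J^{z_2,x,t}(\chi g)$ to write $\chi g=\sum_Jg_J$ with $\|g_J\|_\infty\lesssim J^{-m}$. Write $f=\sum_{J'}f_{J'}$ in the same way. Levels above a multiple of $\epsilon^{-1/m}$ can be dropped. This leaves $O(\log^2n)$ blocks $\Psi(g_J,f_{J'})$, and it suffices to prove the bound for each. Both parts of Lemma 2 apply, with $\delta\asymp(JJ')^{-m}$.

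If $d\ge2m$, then $\alpha=d/(2m)\ge1$. For $\epsilon\lesssim\delta$,
$$N(\delta/\epsilon)^2\lesssim(JJ')^d(\delta/\epsilon)^{2\alpha}\lesssim\epsilon^{-2\alpha}.$$

If $d<2m$, then $\alpha<1$, and the entropy of the block is $\preceq NM^{1-\alpha}(\delta/\epsilon)^{2\alpha}$. With $\Lambda=(J\vee J')/G$, we claim that
$$NM^{1-\alpha}\le\Lambda^dG^{d+\kappa(1-\alpha)} .\tag{6}$$
When $l\le a\wedge b$, this follows from $N\le(\Lambda G)^d$ and $M\le G^\kappa$. Otherwise it follows from
$$(J^a\vee J'^b)(J^a\wedge J'^b)^{1-\alpha}\le\max\{J^aJ'^{b(1-\alpha)},J^{a(1-\alpha)}J'^b\}\le\Lambda^{a\vee b}G^{(a\vee b)+(a\wedge b)(1-\alpha)} .$$
The definition of $\alpha$ gives $d\le2m\alpha$ and $d+\kappa(1-\alpha)\le4m\alpha$. So (6) is at most $(\Lambda G^2)^{2m\alpha}\asymp\delta^{-2\alpha}$, as required.

Finally, $\Psi(\chi g,f)$ is Hölder of order $m\wedge1$. A net of polynomial size therefore suffices for $P$. ∎

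Let $\mathcal A(G)$ be the set of factors $A$ (or $B$) that have trigonometric degree at most $2J_n$, supremum norm $O(G^{-m})$, and $C^m$ norm $O(1)$ in $(x,t)$ (or $(w,t)$) uniformly in the other arguments.

**Lemma 4.** *Let $d<2m$. Then $\|\Psi(\chi g,f)-\sum_{R,H\le J_n}\Delta_R^H\|\lesssim\eta$. With $G=R\vee H$, we also have:*

*(i) the possible functions $\Delta_R^H$ have entropy $\preceq R^{-2m}G^{d-2m}\epsilon^{-2}$;*

*(ii) $\sum_\omega\|(\nabla_J\Delta_R^H)_\omega(t)\|_*\lesssim R^{-m}(G\vee J)^{-m}$, and $\|\Delta_R^H-\Pi^{x,w}_{J_n}\Delta_R^H\|\lesssim\eta$.*

*Proof.* The functions $q^H,f^H,h^H$ have bounded $C^m$ norms. Since $K$ has small support, $1/(2L)\le h^H\le2L$. For fixed $t$, let $\mathcal P_R^H$ be the orthogonal projection in $L_2(h^Hdz_2)$ onto the span of $\phi_R$, with $\mathcal P^H_{1/2}=0$. Put
$$A_R^H=(\mathrm{Id}-\mathcal P_R^H)(q^H/h^H),\qquad B_R^H=h^H(\mathrm{Id}-\mathcal P_R^H)(f^H/h^H),$$
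and $A_R^{1/2}=B_R^{1/2}=0$. By orthogonality,
$$\Psi(q^H/h^H,f^H)-\psi_R^H=\Psi(A_R^H,B_R^H). \tag{7}$$

The matrix $\Gamma_R^H$ is block diagonal, with one block for each cube in $z_2$. The blocks have bounded size, and their inverses have bounded $C^m$ norm in $t$. Thus $\mathcal P_R^H$ is bounded in supremum norm and preserves bounded $C^m$ norms in the covariates. It also reproduces piecewise polynomials in $z_2$, so $A_R^H,B_R^H\in\mathcal A(R)$. The first assertion follows from (7) with $R=H=J_n$, because the sum of the pieces telescopes to $\psi_{J_n}^{J_n}$.

Moreover, $A_R^H$ and $B_R^H$ are Lipschitz functions of $(q^H,f^H,h^H)$ in supremum norm, uniformly in $R$. Replacing $H$ by $H/2$ therefore changes them by $O(H^{-m})$, and the changes lie in $\mathcal A(G)$. Apply
$$\Psi(A_R^H,B_R^H)-\Psi(A_R^{H/2},B_R^{H/2})=\Psi(A_R^H-A_R^{H/2},B_R^H)+\Psi(A_R^{H/2},B_R^H-B_R^{H/2})$$
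at $R$ and at $R/2$. By (7), $\Delta_R^H$ is a sum of four terms $\Psi(A,B)$, each with one factor in $\mathcal A(G)$ and the other in $\mathcal A(R)$. By symmetry, suppose $A\in\mathcal A(G)$.

For (i), expand $A$ in the differences of $\Pi_J^{x,t}$ and $B$ in those of $\Pi_{J'}^{w,t}$, up to level $O(\epsilon^{-1/m})$. Lemma 2(i) applies to each block with $\delta\asymp(G\vee J)^{-m}(R\vee J')^{-m}$ and $N\le(J\vee J')^d$. Since $d<2m$ and $R\le G$, we have $N\delta^2\lesssim R^{-2m}G^{d-2m}$.

For (ii), write
$$\nabla_J\Psi(A,B)=\Psi\{(\Pi_J^x-\Pi_{J/2}^x)A,\Pi_J^wB\}+\Psi\{\Pi_{J/2}^xA,(\Pi_J^w-\Pi_{J/2}^w)B\}.$$
By (5), the sum of singular values is $\lesssim(G\vee J)^{-m}R^{-m}+G^{-m}(R\vee J)^{-m}$, and the first term dominates. The last assertion follows from the smoothness of $A$ in $x$ and of $B$ in $w$. ∎

**Lemma 5.** *Use the true $P,Q$, and condition on a value of $\tilde f_U$ with the accuracy in Assumption 3. For coarse $(R,H)$ and $J\le J_n$,*
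$$\Pi_J^{x,w}(\hat\psi_R^H-\psi_R^H)=F'+F'',$$
*where $E\|F'\|^2\preceq\eta^2$ and, for each $t$, with overwhelming probability,*
$$\max_\omega\|F''_\omega(t)\|_{\rm op}\lesssim\{N_J(N_J+R^l)\}^{1/2}\,n_H^{-1}\log^5n .$$

*Proof.* Applying $\Pi_J^{x,w}$ amounts to replacing $\phi_{J_n}$ by $\phi_J$ in Step 1, and we do so. Note that $N_J/n_H\le J_n^d/n_0\preceq\eta^2$ and $R^l/n_H\le\log^{-2}n$.

Let $\mathbf q_\omega,\mathbf f_\omega,\Gamma$ be the means of the three statistics. If $\tilde f_U=f_U$, the weight turns the law of $PU$ into Lebesgue measure on $\mathcal K$. The substitution $v=z_1+s$ then shows that the means are the coefficient matrices of $q^H$ and $f^H$, and the Gram matrix of $h^H$. In general the same holds for three functions whose uniform distance from these is $\preceq\eta$. For a block diagonal matrix $\mathbf M$ with blocks $\mathbf M_j$, put
$$\Theta(\mathbf M)=(2\pi)^{-k}\sum_\omega e^{\mathrm i\omega^\top s}\phi_J(x)^\top\mathbf q_\omega\mathbf M\mathbf f_\omega\,\phi_J(w).$$
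It follows that $\|\Theta(\Gamma^{-1})-\Pi_J^{x,w}\psi_R^H\|\preceq\eta$. A bounded function of $z_2$ has coefficients $O(R^{-l/2})$ in the basis $\phi_R$. Writing the sum over $\omega$ as an integral over $z_1$, we also get
$$|\Theta(\mathbf M)|\lesssim R^{-l}\sum_j\|\mathbf M_j\|_{\rm op}. \tag{8}$$

With $\mathbf E_\omega=\hat{\mathbf q}_\omega-\mathbf q_\omega$ and $\mathbf E'_\omega=\hat{\mathbf f}_\omega-\mathbf f_\omega$,
$$\hat{\mathbf q}_\omega\hat\Omega\hat{\mathbf f}_\omega-\mathbf q_\omega\Gamma^{-1}\mathbf f_\omega
=\mathbf q_\omega(\hat\Omega-\Gamma^{-1})\mathbf f_\omega+\mathbf E_\omega\hat\Omega\mathbf f_\omega+\mathbf q_\omega\hat\Omega\mathbf E'_\omega+\mathbf E_\omega\hat\Omega\mathbf E'_\omega . \tag{9}$$
The last term defines $F''$. The matrices $\mathbf E_\omega,\hat\Omega,\mathbf E'_\omega$ are independent, and $\|\hat\Omega\|_{\rm op}\lesssim\log n$.

*The first term.* The matrix $\mathbf B=\mathrm{Id}-\Gamma/(3L)$ has norm at most $1-1/(7L^2)$. Hence $(3L)^{-1}\sum_{j\le j_n}\mathbf B^j$ is within $O(1/n)$ of $\Gamma^{-1}$. Since $R^l/n_H\le\log^{-2}n$, Bernstein's inequality for the entries gives $[\hat{\mathbf B}_i]=\hat{\mathbf B}_i$ for all $i$ with overwhelming probability. On that event,
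$$[\hat{\mathbf B}_1]\cdots[\hat{\mathbf B}_j]-\mathbf B^j=\sum_{i\le j}[\hat{\mathbf B}_1]\cdots[\hat{\mathbf B}_{i-1}](\hat{\mathbf B}_i-\mathbf B)\mathbf B^{j-i}.$$
Each matrix $\phi_R(Z_2)\phi_R(Z_2)^\top$ has one nonzero block, of norm $O(R^l)$. By (8), given the earlier groups, $\Theta$ of the $i$th summand is a centered average of $n_0$ independent terms that are $O(|\varpi_t|)$. Its variance is $O(1/n_H)$. Thus $E\|\Theta(\hat\Omega-\Gamma^{-1})\|^2\preceq\eta^2$.

*The second and third terms.* The density of $(PU,Z_2)$ is bounded. So for a fixed matrix $\mathbf M$, the Frobenius norm satisfies $E\|\mathbf E_\omega\mathbf M\|_F^2\lesssim N_J\|\mathbf M\|_F^2/n_H$. Bessel's inequality gives $\sum_\omega\|\mathbf f_\omega\|_F^2\lesssim1$. Hence the second term contributes $\preceq N_J/n_H\preceq\eta^2$. The third is treated in the same way.

*The last term.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $\mathbf X_i$ be independent centered $p_1\times p_2$ matrices of operator norm at most $\beta$. Let $\sigma^2$ bound the norms of $\sum E\mathbf X_i\mathbf X_i^*$ and $\sum E\mathbf X_i^*\mathbf X_i$. Then
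$$\Pr\Big(\big\|\sum\mathbf X_i\big\|_{\rm op}\ge y\Big)\le(p_1+p_2)\exp\{-y^2/(2\sigma^2+2\beta y/3)\}.$$

For $\mathbf E'_\omega$ we can take $\sigma^2\asymp(N_J+R^l)/n_H$ and $\beta\asymp(N_JR^l)^{1/2}/n_H\lesssim\sigma$. Next condition on $\mathbf M=\hat\Omega\mathbf E'_\omega$, which has $O(N_J)$ columns. For $\mathbf E_\omega\mathbf M$ we can take $\sigma^2\asymp N_J\|\mathbf M\|_{\rm op}^2/n_H$ and $\beta\asymp(N_JR^l)^{1/2}\|\mathbf M\|_{\rm op}/n_H\lesssim\sigma$. Use $y=\sigma\log^2n$ in both cases, and take a union bound over the $O(J_n^k)$ frequencies. ∎

For the lower bounds we first reduce to a periodic experiment. Choose $0<\rho_0\le1/2$ with $[0,\rho_0]^p\subset P\mathcal U$, and measure $PU$ and $Z_1$ in units of $\rho_0$. The loss then dominates a multiple of the squared $L_2([0,1]^p)$ distance, and $\|\cdot\|$ denotes this norm in Lemmas 6 and 7. Let $f_0\ge0$ be smooth and supported in $[-1,1]^k$, with integer translates summing to one. Take
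$$f=f_0(z_1)\{1+\beta(z_1,z_2,w,t)\},\qquad Y\in\{-1,1\}\text{ with conditional mean }g .$$
Here $g$ and $\beta$ have period one in all arguments except $z_2$, have $C^m$ norm at most $1/2$, and $\int_{[0,1]^k\times I^l}\beta\,dz_1dz_2=0$. Let $Z$ be a fixed affine function of $(Z_1,Z_2,U)$ solving $Q(Z,U)=(Z_1,Z_2)$. These distributions belong to $\mathcal M$ when $L$ is large.

Reducing $PU$ and $Z_1$ modulo one gives a sufficient statistic. By Assumption 3, the density of $PU$ modulo one is bounded. Consider the *periodic experiment* in which this density is uniform and the sample size is Poisson with mean $n'$, a large multiple of $n$. By rejection sampling it generates the original sample, except with exponentially small probability. The same holds when $Z$ is unobserved in both experiments. It therefore suffices to prove the lower bounds in the periodic experiment. There, one observation has density
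$$\ell=\{1+\beta(z_1,z_2,w,t)\}\{1+y\,g(z_1+s,z_2,x,t)\}$$
with respect to the uniform law.

**Lemma 6.** *With $Z$ observed, the minimax risk is $\gtrsim n^{-2m/(2m+d)}$.*

*Proof.* If $a\ge b$, take $\beta=0$ and $g=\theta(x,t)$, so that $\psi=\theta$. If $b>a$, let $z^{(1)}$ be the first coordinate of $(z_1,z_2)$. Take $\beta=\theta(w,t)\cos(2\pi z^{(1)})$, and let $g$ be a small multiple of the same cosine of its own first coordinate. Then $\psi$ is a fixed multiple of $\theta\cos(2\pi s_1)$, or of $\theta$ if $k=0$.

In both cases $\theta$ ranges over a Hölder ball in $d$ variables. The Kullback–Leibler divergence per observation is $\lesssim\|\theta-\theta'\|^2\asymp\|\psi-\psi'\|^2$. The usual hypercube argument (Tsybakov, 2009, Chapter 2), or the two-point argument if $d=0$, gives the bound. ∎

**Lemma 7.** *Let $D=D_0$ if $Z$ is unobserved, and $D=D_Z$ if it is observed. If $r(D)<2m/(2m+d)$, the minimax risk is $\succeq n^{-r(D)}$.*

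*Proof.* The hypothesis gives $d<2m$ and $4m+d\le D\le D_0$. It also gives $r(D_0)<2m/(2m+d)$, that is, $\kappa(2m-d)>2md$. Thus $\kappa>d$, and so $k\ge1$. Suppose first that $a\ge b$, and put $l'=l\wedge b$, so that $\kappa=k+l'$. Let
$$G=\lceil n^{1/D}\rceil,\quad R=G\lceil\log n\rceil,\quad \delta=R^{-m}/\log n,\quad M=\lceil n^{(D-4m-d)/(2D)}\rceil\le G^\kappa .$$

*The prior.* Choose $M$ distinct points $(\omega_\nu,\omega'_\nu)$ of $\{1,\dots,G\}^k\times\{1,\dots,G\}^{l'}$, and pad $\omega'_\nu$ with zeros to length $b$. Divide the unit cubes in $(z_2,t)$ and in $(x,t)$ into $R^\lambda$ and $R^d$ cubes of side $1/R$. Let $\zeta_j(z_2,t)$ and $\xi_i(x,t)$ be tensor products of one fixed smooth bump, rescaled to these cubes and extended periodically in $x$ and $t$. An empty product equals one.

Let $\theta_{\nu i}$ be independent random signs, and put $\theta_\nu=\sum_i\theta_{\nu i}\xi_i$. Let $\varphi_{j\nu}$ be independent uniform phases. Set
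$$\begin{aligned}
g(v,z_2,x,t)&=\delta M^{-1/2}\sum_{j,\nu}\zeta_j\,\theta_\nu\cos(2\pi\omega_\nu^\top v+\varphi_{j\nu}),\\
\beta(z_1,z_2,w,t)&=\delta M^{-1/2}\sum_{j,\nu}\zeta_j\cos(2\pi\omega_\nu^\top z_1-2\pi\omega_\nu'^\top w+\varphi_{j\nu}).
\end{aligned}$$

Given $\theta$, a derivative of order $\iota\le\lceil m\rceil$ at a point of cube $j$ is a sum of $M$ independent centered terms of size $O(\delta M^{-1/2}R^\iota)$. Apply Hoeffding's inequality on a grid of polynomial size. With overwhelming probability, all such derivatives of $g$ and $\beta$ are at most $R^{\iota-m}\log^{-1/4}n$ on cube $j$.

Given $\theta$, we condition the phases of each cube on this event. The $C^m$ norms of $g$ and $\beta$ are then $o(1)$. The signs remain uniform, and different cubes remain independent given $\theta$. The conditioning changes the mean of a polynomially bounded quantity by $O(n^{-A})$ for every $A$. We may therefore compute the moments below with unconditioned phases.

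*The target.* Integration over $(z_1,z_2)$ gives
$$\psi=\frac{\delta^2}{2M}\sum_j\Big(\int\zeta_j^2dz_2\Big)\sum_{\nu,\nu':\,\omega_\nu=\omega_{\nu'}}\theta_\nu\cos(2\pi\omega_\nu^\top s+2\pi\omega_{\nu'}'^\top w+\varphi_{j\nu}-\varphi_{j\nu'}).$$
The terms with $\nu=\nu'$ do not involve the phases. Their sum is $\bar\psi=\sum_{\nu,i}\theta_{\nu i}e_{\nu i}$, where the $MR^d$ functions $e_{\nu i}$ are fixed and orthogonal, with $\|e_{\nu i}\|^2\asymp\delta^4M^{-2}R^{-d}$.

If $l'=0$, there are no other terms. If $l'\ge1$, each $t$ involves $R^l$ cubes of weight $O(R^{-l})$, and at most $MG^{l'}$ pairs $\nu\neq\nu'$. These terms are centered, and are uncorrelated for different $(j,\{\nu,\nu'\})$. Since $G^{l'}R^{-l}\le1/\log n$, in either case
$$\|\bar\psi\|^2\asymp\delta^4/M,\qquad E\|\psi-\bar\psi\|^2=o(\delta^4/M). \tag{10}$$

*The information.* We claim that the mutual information satisfies
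$$\mathrm{MI}(\theta;\text{data})\lesssim n\delta^4/M. \tag{11}$$
It is at most the mean divergence of the law of the data given $\theta$ from their law under $g=\beta=0$. Without $Z$, convexity bounds this by $n'E\|\psi\|^2$, and (11) follows from (10).

Now let $Z$ be observed. Since $\int\beta\,dz_1=0$, the pair $(Z_2,T)$ is uniform. Given $\theta$, the observations in different cubes $j$ are independent. Their expected number per cube is $\mu=n'R^{-\lambda}$, which is at most one because $D\le\lambda$.

Fix a cube, and let $E_0$ be expectation under the uniform law with $(z_2,t)$ restricted to it. Let $(\ell,g,\beta)$ and $(\ell',g',\beta')$ come from independent phases and the same $\theta$. The $\chi^2$ divergence of the Poisson mixture in this cube is
$$E(e^{\mu\Xi}\mid\theta)-1,\qquad\Xi=E_0(\ell-1)(\ell'-1).$$
As $\Xi$ is bounded, the mean of this divergence is at most $\mu E\Xi+O(\mu^2E\Xi^2)$.

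The phase average of $\ell-1$ is
$$y\,\frac{\delta^2\zeta_j^2}{2M}\sum_\nu\theta_\nu\cos(2\pi\omega_\nu^\top s+2\pi\omega_\nu'^\top w).$$
Its squared norm under $E_0$ is $E(\Xi\mid\theta)$. Orthogonality of the cosines gives $E\Xi\lesssim\delta^4/M$.

Under the uniform law, $(y,z_1+s,x)$ and $(z_1,w)$ are independent given $(z_2,t)$. So $\Xi$ is the average over the cube of $\Xi_1+\Xi_2+\Xi_1\Xi_2$, where
$$\begin{aligned}
\Xi_1&=\int gg'\,dv\,dx=\frac{\delta^2\zeta_j^2}{2M}\sum_{\omega_\nu=\omega_{\nu'}}\cos(\varphi_{j\nu}-\varphi'_{j\nu'})\int\theta_\nu\theta_{\nu'}\,dx,\\
\Xi_2&=\int\beta\beta'\,dz_1dw=\frac{\delta^2\zeta_j^2}{2M}\sum_\nu\cos(\varphi_{j\nu}-\varphi'_{j\nu}).
\end{aligned}$$
The terms of each sum are centered and uncorrelated. For $\nu\ne\nu'$ we have $E(\int\theta_\nu\theta_{\nu'}dx)^2\lesssim R^{-a}$, and $G^{l'}\le R^a$. Therefore $E\Xi_1^2+E\Xi_2^2\lesssim\delta^4/M$. Since $|\Xi_2|\le1$, also $E\Xi^2\lesssim\delta^4/M$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so summing over the $R^\lambda$ cubes proves (11).

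*Conclusion.* Because $M^2R^{4m+d}\ge n$, the bound (11) is $o(MR^d)$. The $MR^d$ signs are independent, so the sum of their individual informations is also $o(MR^d)$. By Fano's inequality, any estimator of the signs has average error probability $1/2-o(1)$ or more.

Given $\hat\psi$, estimate $\theta_{\nu i}$ by the sign of $\langle\hat\psi,e_{\nu i}\rangle$. Each error contributes at least $\|e_{\nu i}\|^2$ to $\|\hat\psi-\bar\psi\|^2$. With (10), this gives
$$E\|\hat\psi-\psi\|^2\gtrsim\delta^4/M\succeq n^{-1/2-(4m-d)/(2D)}=n^{-r(D)} .$$

If $b>a$, take $l'=l\wedge a$. Move the factor $\theta_\nu$, now a function of $(w,t)$, from $g$ to $\beta$. Replace the term $-2\pi\omega_\nu'^\top w$ in $\beta$ by a term $2\pi\omega_\nu'^\top x$ in $g$. The calculation is unchanged, with the roles of $\Xi_1$ and $\Xi_2$ exchanged. ∎

### Proof of Theorem 1

Part (ii) follows from Lemmas 6 and 7, since Lemma 6 also bounds estimators that ignore $Z$.

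For part (i) we use the oracle inequality for sample splitting with bounded responses (Györfi et al., 2002, Theorem 7.1). Since $f_U\asymp1$ on $\mathcal U$, it shows that selection from a finite set $\mathcal C$, independent of the reserved sample, has conditional risk
$$\lesssim\min_{\varphi\in\mathcal C}\int_{\mathcal U}(\varphi-\psi)^2+\frac{1+\log|\mathcal C|}{n}. \tag{12}$$

By Lemma 3, the risk of $\hat\psi_0$ is $\preceq\epsilon^2+\epsilon^{-2\alpha}/n$ with $\epsilon^2=n^{-r(D_0)}$. Since $r(D_0)=1/(1+\alpha)$, this is $\preceq n^{-r(D_0)}$. This also settles $\hat\psi_Z$ when $d\ge2m$ or $\lambda\ge D_0$, because then $r(D_Z)=r(D_0)$.

Now let $d<2m$ and $D_Z=\lambda$. The event that $\tilde f_U$ is inaccurate contributes $O(1/n)$, so we condition as in Lemma 5. First use the true $P,Q$. Define
$$\rho(R,H)=\epsilon_{R,H}^2\min(1,R^lH^c/n)^{1/2},\qquad\gamma=2r(\lambda)-1 .$$
Then $0<\gamma\le(2m-d)/(2m+d)\le1$ and $\gamma\lambda\le4m-d$. Since $c\le d$, also $\gamma c\le2m-d$. Write $R\vee H=\Lambda R$ and use $\min(1,y)\le y^\gamma$. This gives, for every pair,
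$$\rho(R,H)\le n^{-(1+\gamma)/2}R^{(d-4m+\gamma\lambda)/2}\Lambda^{(d-2m+\gamma c)/2}\le n^{-r(\lambda)}. \tag{13}$$

*Coarse pieces.* The thresholded matrix $\mathcal T_\tau(\mathbf M)$ minimizes $\frac12\|\mathbf A-\mathbf M\|_F^2+\tau\|\mathbf A\|_*$. Hence $\mathcal T_\tau$ is nonexpansive in Frobenius norm. Suppose $\|\mathbf E\|_{\rm op}\le\tau$ and let $\mathbf A=\mathcal T_\tau(\mathbf M+\mathbf E)$. Comparing the objective at $\mathbf A$ and at $\mathbf M$ gives
$$\tfrac12\|\mathbf A-\mathbf M\|_F^2\le\operatorname{Re}\langle\mathbf E,\mathbf A-\mathbf M\rangle+\tau\|\mathbf M\|_*-\tau\|\mathbf A\|_*\le2\tau\|\mathbf M\|_* .$$

Apply Lemma 5 to the at most eight terms of $\nabla_J(\hat\Delta_R^H-\Delta_R^H)$. For each $t$, with overwhelming probability, the sum of their $F''$ parts has operator norm at most $\tau$ at every frequency. The exceptional event is negligible because all quantities are polynomially bounded. Nonexpansiveness handles the $F'$ parts. Summing over $\omega$, integrating over $t$ and using Lemma 4(ii), we find that the thresholded function estimates $\nabla_J\Delta_R^H$ with risk
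$$\preceq\eta^2+\tau R^{-m}(R\vee H\vee J)^{-m}.$$
Now $\tau\preceq\eta^2+(N_JH^c/n)^{1/2}(R^lH^c/n)^{1/2}$ and $N_JH^c\le(R\vee H\vee J)^d$. As $d<2m$, the risk is $\preceq\eta^2+\rho(R,H)$. There are $O(\log^3n)$ triples $(R,H,J)$, and $\eta^2\le n^{-r(\lambda)}$. By (13), $\tilde\psi$ estimates the sum of the coarse pieces with risk $\preceq n^{-r(\lambda)}$.

*Fine pieces.* For a fine pair, $\epsilon_{R,H}^2\preceq\rho(R,H)\le n^{-r(\lambda)}$. By Lemma 4(i), its net has log-cardinality $\preceq n\epsilon_{R,H}^2$. Together with the first assertion of Lemma 4, this shows that both terms of (12) have expectation $\preceq n^{-r(\lambda)}$.

*Unknown coordinates.* Pooling over $(P,Q)$ adds $O(\log n)$ to $\log|\mathcal C|$. Let $(P',Q')$ be a net point within $n^{-A_0}$ of the truth. Only observations with $PU\in[-4,4]^p$ enter Step 1 under either pair. By Assumption 1, their transformed coordinates differ by $O(n^{-A_0})$.

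The density of $(PU,Z_2)$ is bounded. For large $A_0$, with probability at least $1-1/n$, none of these observations is that close to the boundary of $\mathcal K$ or of a dyadic cube in use. Away from those boundaries, Steps 1 and 2 are Lipschitz in the coordinates and in $\det P$, with a constant $n^{O(1)}$ that does not depend on $A_0$. So for large $A_0$, the function $\tilde\psi$ changes by at most $1/n$ in $\|\cdot\|$. Hölder continuity likewise gives $|\Psi(\chi g,f)(P'u)-\psi(u)|\le1/n$ on $\mathcal U$. The candidates for $(P',Q')$ therefore satisfy the same bound, and (12) completes the proof. ∎

### Proof of Corollary 1

If $d\ge2m$, both exponents equal $2m/(2m+d)$. If $d<2m$, the second term of $r(D)$ exceeds $1/2$ and decreases strictly in $D$. Thus $r(D_Z)>r(D_0)$ exactly when $\lambda<D_0$ and $r(D_0)<2m/(2m+d)$. These are the two conditions in (3). They force $d<\kappa\le\operatorname{rank}(C_z)$. This proves (i) and (ii).

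If $l=0$, then $D_Z\le c<4m+d$, so the minimum in $r(D_Z)$ is the first term. This proves (iii).

Whenever the exponents differ, $1/2<r(D_0)<r(D_Z)\le1$. The second part of Example 2, with $k\to\infty$, completes the proof of (iv). ∎
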